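\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta_n}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\jun}{\mathrm{jun}}
\newcommand{\sen}{\mathrm{sen}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
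\DeclareMathOperator{\diag}{diag}

\title{\bfseries A Crowd with No Right Weights:\\[2pt]
Every Convex Combination of Client Risks Can Miss the Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kuruzov et al.\ (2026) model federated clients as independent, centred distortions of one
$\mu$-strongly convex truth, and recover the truth by choosing the weights of the
objective. Their non-linear guarantee requires the distortions to have curvature
$\ell<\mu/2$. We show that the limit of the approach is exactly $\ell=\mu$. For fixed
$\ell<\mu$, the oracle weights attain the minimax floor, with its sharp constant and in
every dimension, as the largest weight tends to zero. At $\ell=\mu$ we construct a crowd
of $n$ smooth convex clients on which all non-negative weights fail at once. The truth is
an isotropic quadratic, and the clients' tilts are orthogonal with a common norm $\zeta$.
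Yet with high probability every minimiser of every weighted objective has excess risk
above $\Lambda\zeta^2/\mu$, against a floor of $\zeta^2/(2\mu n)$. Here $\Lambda\ge1$ is
arbitrary, and dimension $\Lambda n^{19}$, up to constant and logarithmic factors,
suffices. The whole Pareto set of the clients is therefore far from the truth, although a
single pass over them attains the floor asymptotically when $\log\Lambda=o(n)$ and the
start is within the excluded ball. The example concerns exact minimisers. We also show
that it cannot be extended to all points at which a weighted gradient is polynomially
small in $n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Most federated methods are designed to converge to a minimiser of $F_w=\sum_iw_if_i$ for
some $w$ in the simplex $\simplex$. They differ in how $w$ is chosen: by sample size
\citep{mcmahan2017}, by a worst-case or tilted criterion \citep{mohri2019,li2021}, or by
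an estimate of client quality.

\citet{kuruzov2026} give this choice a statistical meaning. Each client risk is
$f_i=f_0+h_i$, where $f_0$ is a common truth and the $h_i$ are independent and centred.
When the $h_i$ are linear, weights inversely proportional to the clients' bias energies
are minimax optimal among all algorithms, so nothing is lost by using only weights. For
non-linear $h_i$ with Hessians bounded by $\ell<\mu/2$, their Theorem~5.19 gives a bound
of the same form with a larger constant.

That condition forces every client to be strongly convex. One might hope to remove it in
a large crowd, since the curvature errors are centred and average out at any given point.
One might also hope that, where a particular rule fails, a better rule would succeed.
\emph{How much curvature can a crowd have before no choice of weights recovers the
truth?}

\paragraph{Contributions.} Let $\Psi_0/(2\mu)$ be the floor of \citet{kuruzov2026}. It
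equals $\zeta^2/(2\mu n)$ when all bias energies are $\zeta^2$.

\begin{enumerate}[label=(\arabic*),itemsep=1pt,topsep=2pt,leftmargin=6mm]
\item \emph{At $\ell=\mu$ every weighting can fail} (Theorem~\ref{thm:main}). We build
smooth convex clients around the truth $\frac\mu2\norm x^2$, in any dimension
$d\ge C\Lambda n^{19}\ln^7(n\Lambda/\delta)$. With probability at least $1-\delta$, all
minimisers of all $F_w$, $w\in\simplex$, exceed the floor by a factor greater than
$2n\Lambda$. The weights may depend on the realised risks and on the truth. The same
failure follows for every strictly monotone aggregate of the risks
(Corollary~\ref{cor:pareto}).
\item \emph{Below $\ell=\mu$ the sharp constant holds} (Theorem~\ref{thm:below}). For
fixed $\ell<\mu$, the minimiser under the oracle weights has expected excess risk at most
$(1+o(1))\Psi_0/(2\mu)$ as the largest weight tends to zero, uniformly in the dimension.
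\item \emph{The scope of the failure} (Section~\ref{sec:survives}). For an isotropic
quadratic truth and $\ell\le\mu$, a standard one-pass method approaches the floor after
spending a number of clients logarithmic in its initial error. For convex clients with
$\ell\le\mu$, some point near the truth is stationary for a weighted objective up to a
tolerance $e^{-\Omega(n^{1/3})}$. An example like ours must therefore use very small
forces.
\end{enumerate}

The first item is the main result. After the related work (Section~\ref{sec:related}) and
the model (Section~\ref{sec:setup}), we build the crowd in Section~\ref{sec:design} and
state the theorems in Section~\ref{sec:theory}. The appendix contains all proofs.

\section{Related work}
\label{sec:related}

\paragraph{Weights as an estimator.} The bias-transfer lemma of
\citet[Lemma~3.2]{kuruzov2026} controls the minimiser of $F_w$ when the curvature of
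$\sum_iw_ih_i$ is uniformly below $\mu$. It is deterministic, and its constant diverges
at $\mu$. It leaves open whether independence, or a better choice of $w$, removes the
divergence. Our example shows that neither does. The obstacles that they identify are
absent from it: its tilts are independent, centred and exactly orthogonal, and their
energies are known.

\paragraph{Failure of equal weights.} With identically distributed clients and equal
weights, minimising $F_w$ is empirical risk minimisation. \citet{shalev2009} showed that
it can fail for convex losses, and \citet{hendrickx2024} give a smooth example. The
mechanism of \citet{shalev2009} is a coordinate that no sample sees. Such a coordinate
affects every weighting, but it needs dimension exponential in $n$. \citet{feldman2016}
used nearly orthogonal codewords to reach linear dimension, with good and bad minimisers
coexisting. \citet{carmon2024} determined the worst-case sample complexity for Lipschitz
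convex losses up to logarithms.

The closest work is that of \citet{burla2026}, who make \emph{all} empirical minimisers
fail in linear dimension. In their construction, linear terms write the sample into one
block of variables, and a convex link turns that message into a bad codeword in another
block. We use this message-and-link idea, together with Feldman's codewords. Their
theorem concerns equal weights and non-smooth losses, and they list smooth objectives as
open. Ours has smooth losses and an exactly quadratic population risk, and it covers the
entire simplex on one event. Our dimension is much larger than theirs. The new difficulty
is that the message must be readable at every ratio of weights, including exponentially
small ones, while the average client keeps full curvature everywhere.

\paragraph{Positive results.} When every loss is strongly convex, stability gives
dimension-free bounds \citep{bousquet2002,shalev2009,liu2024}. Theorem~\ref{thm:below}
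uses this classical leave-out argument and tracks the leading constant. When only the
population risk is strongly convex, \citet{zhang2017} obtain a dimension-free rate for
smooth non-negative convex losses on a bounded domain, provided that $n$ exceeds $d$ by
the condition number and logarithmic factors.

\section{Problem statement}
\label{sec:setup}

We use the model of \citet{kuruzov2026} on $\R^d$. Norms are Euclidean, and
$\norm X_{L^2}=(\E\norm X^2)^{1/2}$.

\begin{assumption}[Crowd]
\label{as:crowd}
The client risks are $f_i=f_0+h_i$, $i\in[n]$. The $h_i$ are independent random $C^2$
functions. At every $x$ they satisfy $\E\nabla h_i(x)=0$ and
$\norm{\nabla^2h_i(x)}_{\mathrm{op}}\le\ell$.
\end{assumption}

\begin{assumption}[Truth]
\label{as:truth}
The function $f_0$ is $\mu$-strongly convex and $L$-smooth, with minimiser $x_0^\star$
and minimum $f_0^\star$. The \emph{tilts} $\beta_i=\nabla h_i(x_0^\star)$ have energies
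$\zeta_i^2=\E\norm{\beta_i}^2\in(0,\infty)$.
\end{assumption}

Put $\Psi_0=(\sum_i\zeta_i^{-2})^{-1}$. The \emph{oracle weights}
$w_i^\star=\Psi_0/\zeta_i^2$ minimise $\sum_iw_i^2\zeta_i^2$ over $\simplex$, with value
$\Psi_0$. For Gaussian linear distortions and a quadratic truth of unknown centre, every
algorithm has worst-case expected excess risk at least $\Psi_0/(2\mu)$
\citep[Theorem~5.15]{kuruzov2026}. We call this value the \emph{floor}.

We study exact minimisers of $F_w$, so gradient noise plays no role. A lower bound for
all of them applies to the limit of any method that converges to one.

\section{Crowd design}
\label{sec:design}

In this section $\mu=1$ and $f_0=\frac12\norm\cdot^2$. Each client draws a random
\emph{label}, a unit vector that fixes the direction of its tilt. The variable is
$x=(u,y)$, with one \emph{address} $u_j$ per client and a list of \emph{registers} $y_k$.

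The construction has three parts. First, a potential with exponentially growing curvature
makes $u_j$ point along client $j$'s label, at a radius that records the logarithm of its
weight. Second, weak springs pull each register towards a codeword determined by the
addresses. Among $n$ weights there is always a wide gap, and the codeword of the clients
above that gap lies far away in a direction that costs those clients nothing.

These two parts alone would destroy the curvature of the average client. The third part
lets a client depart from the quadratic only near points that single out its own label.
A heavy client can move the minimiser to such a point by itself. A light client needs the
others to carry it there, and separate \emph{flag} registers do this.

\paragraph{Parameters.} Fix $n\ge2$, $\Lambda\ge1$ and $\delta\in(0,\frac12]$. We have
not optimised the following values:
\begin{equation}
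\label{eq:params}
\begin{gathered}
D=4\sqrt\Lambda,\qquad B=(200n\Lambda)^{100},\qquad K=\lceil n\ln B\rceil,\qquad
\epsilon=10^{-12}n^{-5}K^{-3},\\
\gamma=\frac{\epsilon^2}8,\qquad s=\frac{\epsilon}{14K\sqrt n},\qquad
\eta=\frac s{18n},\qquad\lambda=\frac s{10\epsilon}.
\end{gathered}
\end{equation}

\paragraph{The address potential.} Let $\omega(r)=\min\{1,e^{r/s-K}\}$. Define $\varphi$
on $[0,\infty)$ by $\varphi(0)=0$ and
\[
\varphi'(r)=\begin{cases}
se^{-K}(e^{r/s}-1),& r\le Ks,\\
\min\{r,\ \varphi'(Ks)+\frac32(r-Ks)\},& r>Ks.
\end{cases}
\]
Put $\Phi_0(u)=\sum_j\varphi(\norm{u_j})$. For $t\ge0$ let $r(t)$ be the solution of
$\varphi'(r(t))=\lambda t$. This is the radius at which a client of weight $t$ will place
its address.

\paragraph{Registers and codes.} There are three kinds of register, listed in
Table~\ref{tab:reg}. Flag and far registers are called \emph{linked}. There are at most
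$3nK$ flag registers. Put $S=\sum_k\rho_k^{-2}$, summed over all registers, and
$m=2\lceil nS/\delta\rceil$.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
Kind & One for each & Threshold $\theta_k$ & Amplitude $A_k$ & Stiffness $M_k$ & $\rho_k^{-2}$\\
\midrule
direct & $j\in[n]$ & none & $\epsilon$ & none & $4$\\
flag & $\theta\in6\eta\mathbb Z\cap[s,(K-2)s]$ & $\theta$ & $\epsilon$ & $3000\,n\epsilon\,\omega(\theta)$ & $576nK$\\
far & $q\in[n]$ & $\bar\theta_q:=r(B^{-q})-2s$ & $D$ & $B^{-q-1/2}$ & $192nD^2/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{The registers. Every threshold is at least $s$ (Appendix~\ref{app:notation}).}
\label{tab:reg}
\end{table}

\begin{lemma}[Codes]
\label{lem:code}
There is an absolute constant $C$ with the following property. For $N\ge2$ and
$\rho\in(0,\frac12]$ there are $N$ unit vectors in dimension at most $C\rho^{-2}\ln N$
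such that any two satisfy $|\inner z{z'}|\le\frac18$ and, for every $v$, at most
$2\rho^{-2}$ of them satisfy $|\inner vz|>\rho\norm v$.
\end{lemma}

Apply the lemma with $N=m/2$ and $\rho=\frac12$, and add the negatives of the vectors.
The result is the label set $\Lab\subset\R^p$. It has $m$ elements and mean zero. Each
address and each direct register is a copy of $\R^p$. The tilt $\beta_{i,a}$ of client
$i$ with label $a$ equals $-\lambda a$ in address $i$, equals $-a$ in direct register $i$,
and is zero elsewhere.

A \emph{pattern} is a vector $\pi\in(\{0\}\cup(\Lab\times\{\jun,\sen\}))^n$ other than
$(0,\dots,0)$. It either omits a client, or gives it a label and the rank \emph{junior} or
\emph{senior}. Each linked register $k$ is a space with codewords $z_{k,\pi}$, one per
pattern, supplied by Lemma~\ref{lem:code} with $\rho=\rho_k$.

\paragraph{The springs.} For a linked register with threshold $\theta$, assign to each
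possible entry of a pattern a convex \emph{core} in $\R^p$:
\[
0\mapsto\{v:\norm v\le\theta-3\eta\},\quad
(a,\jun)\mapsto[\theta+3\eta,\theta+s-3\eta]\,a,\quad
(a,\sen)\mapsto[\theta+s+3\eta,\infty)\,a .
\]
Let $T_{k,\pi}$ be the convex set of those $u$ for which every $u_j$ is within $\eta$ of
the core of $\pi_j$. With $H(v)=\sqrt{1+\norm v^2}-1$, define
\begin{align*}
U_k(u)&=A_k\sum_\pi\big(1-\dist(u,T_{k,\pi})^2/\eta^2\big)_+^2\,z_{k,\pi},\\
P_k(u,y_k)&=M_kA_k^2\,H\big((y_k-U_k(u))/A_k\big),\qquad
\Phi(x)=\Phi_0(u)+\sum_{k\text{ linked}}P_k(u,y_k).
\end{align*}
The springs $P_k$ are not convex. Each one, however, varies only with addresses at which
$\Phi_0$ has enough curvature to absorb the defect.

\begin{lemma}[The shared part]
\label{lem:shared}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The Hessian of $v\mapsto\varphi(\norm v)$ lies between
$\frac{\omega(\norm v)}{2K}I$ and $\frac32I$ almost everywhere. Moreover
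$0\le r-\varphi'(r)\le Ks$ and $0\le\frac12\norm u^2-\Phi_0(u)\le\gamma/8$.
\item $U_k=A_kz_{k,\pi}$ on $T_{k,\pi}$, and $U_k(0)=0$.
\item $\sum_kM_kA_k^2\le\eta^2/(100K)$ and
$\norm{\nabla_{u_j}\sum_kP_k}\le\eta\,\omega(\norm{u_j})/(50K)$, the sums running over
linked registers.
\item $\Phi$ is convex with Lipschitz gradient, and
$\nabla^2\Phi\preceq\diag(2I_u,\frac12I_y)$ almost everywhere.
\end{enumerate}
\end{lemma}

\paragraph{A client's risk in one register.} Fix a client $i$, a label $a$ and a register
$k$. If $k$ is linked, let
\[
\mathcal S=\{z_{k,\pi}:\pi_i=(a,\sen)\},\qquad
\mathcal J=\{z_{k,\pi}:\pi_i=(a,\jun)\}.
\]
In direct register $i$ let $\mathcal S=\emptyset$ and $\mathcal J=\{a\}$. In the other
direct registers both sets are empty. Define
\begin{equation}
\label{eq:g}
g_{k,i,a}(v)=\max\Big\{0,\ \max_{z\in\mathcal S}\big(A_k\inner vz-\tfrac16\norm v^2\big),\
\max_{z\in\mathcal J}\big(\gamma-\tfrac16\dist(v,[\epsilon,1]z)^2\big)\Big\},
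\end{equation}
and let $G_{k,i,a}=(\frac12\norm\cdot^2+g_{k,i,a})^*$, where ${}^*$ is the convex
conjugate. A senior client pays nothing for a codeword. A junior client pays nearly the
quadratic price, but its gradient lands where $g$ is positive.

\begin{lemma}[Register risks]
\label{lem:register}
Drop the indices $k,i,a$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $G$ is convex and $\frac32$-smooth, and
$\max\{0,\frac12\norm y^2-\frac32A^2\}\le G(y)\le\frac12\norm y^2$.
\item $G(Az)=0$ for $z\in\mathcal S$.
\item If $A=\epsilon$, $z\in\mathcal J$ and $t\in[\epsilon,1]$, then $\nabla G(tz)=tz$,
and $g(v)\ge\frac34\gamma$ whenever $\norm{v-tz}\le\frac38\epsilon$.
\item If $|\inner vz|\le\rho\norm v$ for all $z\in\mathcal S\cup\mathcal J$, then
$g(v)\le\frac32A^2\rho^2$. If in addition $\mathcal S=\emptyset$, then $g(v)=0$.
\end{enumerate}
\end{lemma}

\paragraph{Restoring the quadratic.} Put
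\begin{equation}
\label{eq:phi}
\wt\phi_{i,a}(x)=\Phi(x)+\sum_kG_{k,i,a}(y_k)+\frac\gamma2,\qquad
\phi_{i,a}=\Big(\max\big\{\tfrac12\norm\cdot^2,\ \wt\phi_{i,a}^{\,*}\big\}\Big)^*.
\end{equation}
Thus $\phi_{i,a}$ is the convex envelope of $\min\{f_0,\wt\phi_{i,a}\}$. We say that
$(i,a)$ is \emph{flagged} at $x$ if $g_{k,i,a}(\nabla G_{k,i,a}(y_k))\ge\frac34\gamma$ for
some register $k$.

\begin{lemma}[The envelope]
\label{lem:envelope}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item Both $\wt\phi_{i,a}$ and $\phi_{i,a}$ are convex, $2$-smooth and at least
$f_0-2nD^2$.
\item For every $i$ and $x$, all but at most $2S$ labels $a$ satisfy $\phi_{i,a}=f_0$ in a
neighbourhood of $x$. At $x=0$ all labels do.
\item If $(i,a)$ is flagged at $x$, and $\norm{y_k}\le3A_k$ for all linked $k$, then
$\phi_{i,a}=\wt\phi_{i,a}$ in a neighbourhood of $x$.
\end{enumerate}
\end{lemma}

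By (ii), a client with a random label is almost always quadratic near any given point. At
a minimiser of a weighted objective, in contrast, every client above the gap is flagged.
This gives the central statement.

\begin{proposition}[All minimisers are far]
\label{prop:far}
Let $a_1,\dots,a_n\in\Lab$ and $w\in\simplex$ be arbitrary. Then
$\sum_iw_i(\phi_{i,a_i}+\inner{\beta_{i,a_i}}\cdot)$ has a minimiser, and every minimiser
has norm at least $\frac34D$.
\end{proposition}

\section{Main theoretical results}
\label{sec:theory}

\subsection{Every weighting fails at the threshold}

Uniform labels make the clients of Section~\ref{sec:design} nearly centred. A correction
on a rare event centres them exactly, and a small mollification makes them $C^2$.

\begin{theorem}[No right weights]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge2$,
$\Lambda\ge1$, $\delta\in(0,\frac12]$, $\mu,\zeta>0$ and
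\[
d\ \ge\ C\Lambda\,n^{19}\ln^7(n\Lambda/\delta).
\]
There is a crowd on $\R^d$ that satisfies Assumptions~\ref{as:crowd}--\ref{as:truth} with
$f_0=\frac\mu2\norm\cdot^2$ and $\ell=\mu$, and has these properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item In every realisation, $0\preceq\nabla^2f_i\preceq2\mu I$ for all $i$, and the tilts
are pairwise orthogonal with norm $\zeta$.
\item With probability at least $1-\delta$, simultaneously for all $w\in\simplex$, the set
$\argmin F_w$ is non-empty and each of its points satisfies
\[
f_0(x)-f_0^\star\ >\ \frac{\Lambda\zeta^2}{\mu}\ =\ 2n\Lambda\cdot\frac{\Psi_0}{2\mu}.
\]
\end{enumerate}
\end{theorem}

In the terms of \citet{kuruzov2026}, the incoherence of this crowd is $\kappa=0$, and its
bias energy is $\zeta^2\norm w^2\le\zeta^2$ for every $w$. At $\ell=\mu$ the bias energy
therefore gives no dimension-free control of the excess risk, however the weights are
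estimated. Restricting to the ball of radius $\sqrt{2\Lambda}\,\zeta/\mu$ about the truth
does not help. An interior minimiser would be a global one, so every constrained
minimiser lies on the boundary, where $f_0$ is largest.

\begin{corollary}[The Pareto set misses the truth]
\label{cor:pareto}
On the event of Theorem~\ref{thm:main}(ii), for every $x$ with
$f_0(x)-f_0^\star\le\Lambda\zeta^2/\mu$ there is $x'$ with $f_i(x')<f_i(x)$ for all $i$.
Hence no such $x$ minimises $\mathcal A(f_1,\dots,f_n)$, for any
$\mathcal A:\R^n\to\R$ that strictly decreases whenever all its arguments do.
\end{corollary}

This covers the worst-case objective of \citet{mohri2019}, the tilted objective of
\citet{li2021}, and medians and trimmed means of the risks. Nor does the failure depend on
the clients having different laws.

\begin{corollary}[Identically distributed clients]
\label{cor:iid}
Suppose the dimension condition of Theorem~\ref{thm:main} holds with
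$\lceil n^2/\delta\rceil$ in place of $n$. Then the theorem holds for an identically
distributed crowd of $n$ clients, except that the orthogonality in (i) and the conclusion
of (ii) hold together with probability at least $1-2\delta$.
\end{corollary}

\subsection{The sharp constant below the threshold}

\begin{theorem}[Non-linear crowds with $\ell<\mu$]
\label{thm:below}
Let Assumptions~\ref{as:crowd}--\ref{as:truth} hold with $\ell<\mu$. Let $w\in\simplex$
be deterministic, and suppose $\alpha:=\ell\norm w/(\mu-\ell)<\frac12$. Then the
minimiser $x_w^\star$ of $F_w$ satisfies
\[
\E\big[f_0(x_w^\star)-f_0^\star\big]\ \le\ \frac{\sum_iw_i^2\zeta_i^2}{2\mu\,(1-2\alpha)^2}.
\]
\end{theorem}

The bound involves neither $d$ nor $L$. Since $\norm w^2\le\max_iw_i$, the oracle weights
give $(1+o(1))\Psi_0/(2\mu)$ for fixed $\ell<\mu$ as the largest of them tends to zero.
The constant that \citet{kuruzov2026} obtain for linear crowds thus extends, in
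expectation and for deterministic weights, to every $\ell<\mu$. By
Theorem~\ref{thm:main}, no dimension-free constant exists for any $\ell\ge\mu$, whatever
the crowd size.

\subsection{What survives at the threshold}
\label{sec:survives}

The crowd of Theorem~\ref{thm:main} still carries enough information to locate the truth.
The next statement is a standard minibatch calculation, included for comparison.

\begin{proposition}[One pass]
\label{prop:onepass}
Let Assumptions~\ref{as:crowd}--\ref{as:truth} hold with
$f_0=\frac\mu2\norm{\cdot-x_0^\star}^2$, $\ell\le\mu$ and all $\zeta_i\le\zeta$. Let
$J\ge0$ and $b\ge1$ be integers with $n>4J+b$, and fix a start $x^0$ with
$\norm{x^0-x_0^\star}\le2^J\zeta/\mu$. Split the clients into $J$ groups of four, one
group of $b$, and the rest. For each group $I$ in this order, update
$x\gets x-\frac1{\mu|I|}\sum_{i\in I}\nabla f_i(x)$. The output satisfies
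\[
\E\big[f_0(x)-f_0^\star\big]\ \le\ \frac{\zeta^2}{2\mu}\cdot\frac{(1+3/\sqrt b)^2}{n-4J-b}.
\]
\end{proposition}

Start anywhere in the ball that Theorem~\ref{thm:main} excludes, and take
$b=\lceil\sqrt n\rceil$. If $\log\Lambda=o(n)$, the bound is $(1+o(1))\Psi_0/(2\mu)$. On
the same crowd, all weighted minimisers lose a factor above $2n\Lambda$ with probability
at least $1-\delta$.

Some springs in our construction are exponentially weak. The next statement shows that
forces weaker than any inverse polynomial in $n$ cannot be avoided.

\begin{proposition}[Almost stationary points near the truth]
\label{prop:approx}
Let Assumptions~\ref{as:crowd}--\ref{as:truth} hold with $\ell\le\mu$ and all
$\zeta_i\le\zeta$. Let $J\ge1$ be an integer with $J^3\le n$, and put
$b=\lfloor n/J\rfloor$. There are a deterministic $w\in\simplex$ and a random point $x$
with
\[
\norm{x-x_0^\star}_{L^2}\le\frac{2J\zeta}{\mu\sqrt b},\qquad
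\norm{\nabla F_w(x)}\le\frac{L\norm{x-x_0^\star}}{2^J-1}.
\]
\end{proposition}

\section{Discussion and limitations}
\label{sec:discussion}

Choosing weights is asymptotically minimax optimal for every fixed $\ell<\mu$, provided
that the energies are known and no oracle weight dominates. At $\ell=\mu$ the clients are
still convex, but in polynomial dimension the set of weighted minimisers can lie
arbitrarily far from the truth. On such a crowd an accurate method has to return a model
to which all clients strictly prefer a common alternative.

\paragraph{Limitations.} The crowd is a worst-case construction with very large constants,
and we do not suggest that real federations resemble it. We do not know the smallest
exponent that can replace $19$. The theorem concerns exact minimisers with non-negative
weights. It says nothing about signed weights, added regularisers or early stopping.
Theorem~\ref{thm:below} treats deterministic weights, so it does not analyse the estimated
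weights of \citet{kuruzov2026}.

\appendix
\section{Notation and parameter inequalities}
\label{app:notation}

Clients are indexed by $i,j$, registers by $k$, and far registers also by $q$. The letter
$C$ denotes absolute constants. We use three standard facts.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item A closed convex function is $c$-smooth exactly when its conjugate is
$1/c$-strongly convex.
\item A function with Lipschitz gradient has a Hessian almost everywhere, and bounds on
that Hessian imply the corresponding convexity and smoothness.
\item If $f$ is convex and differentiable and $v=\nabla f(x)$, then
\begin{equation}
\label{eq:fenchel}
f^*(v)-\tfrac12\norm v^2=\tfrac12\norm x^2-f(x)-\tfrac12\norm{x-v}^2 .
\end{equation}
\end{itemize}

The parameters~\eqref{eq:params} satisfy
\begin{gather}
3nK^2s^2\le\gamma/8,\qquad \eta^2=\frac{\epsilon^2}{63504\,n^3K^2},\qquad\lambda\le1,
\label{eq:P1}\\
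B^{1/2}\ge10^3KD^2/\eta^2,\label{eq:P2}\\
r(\epsilon)\le(K-2)s,\qquad \bar\theta_q\ge2s,\qquad
\omega(\bar\theta_q-s)\ge B^{-q}\quad(q\in[n]).\label{eq:P3}
\end{gather}
Line~\eqref{eq:P1} follows by substitution. For~\eqref{eq:P2}, put $T=200n\Lambda$, so
that $K\le101\,n\ln T\le T^2$. The right side is at most
$10^{34}\Lambda n^{13}K^9\le10^{34}T^{31}\le T^{50}$.

For~\eqref{eq:P3}, note that
$\varphi'((K-2)s)=s(e^{-2}-e^{-K})\ge s/10=\lambda\epsilon$. Also
$\varphi'(4s)\le se^4B^{-n}\le\lambda B^{-n}$, and $B^{-1}\le\epsilon$ by~\eqref{eq:P2}.
Hence $4s\le r(B^{-q})\le(K-2)s$. On $[0,Ks]$ we have $\varphi'\le s\omega$, so
\[
\omega(\bar\theta_q-s)=e^{-3}\omega(r(B^{-q}))\ge\frac{B^{-q}}{10e^3\epsilon}\ge B^{-q}.
\]

\section{Proofs for Section~\ref{sec:design}}

\subsection{Proof of Lemma~\ref{lem:code}}

\begin{proof}
We use the existence of restricted isometries \citep{baraniuk2008}. For $2\le t\le N$
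there is a matrix $Z$ with $N$ columns and at most $Ct\ln N$ rows such that
$\frac{16}{17}\norm c^2\le\norm{Zc}^2\le\frac{18}{17}\norm c^2$ for every $c$ with at most
$t$ non-zero entries.

Take $t=\min\{N,\lceil2\rho^{-2}\rceil\}$ and normalise the columns. The Gram matrix of
any $t$ or fewer of them then has norm at most $\frac98$. For two columns this says
$1+|\inner z{z'}|\le\frac98$. If more than $2\rho^{-2}$ columns had
$|\inner vz|>\rho\norm v$, then $t=\lceil2\rho^{-2}\rceil$ of them would give
$2\norm v^2<\sum\inner vz^2\le\frac98\norm v^2$, which is impossible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shared}}

We first bound the derivatives of the potential and of the maps $U_k$. We then sum the
stiffnesses that can act on one address and compare the sum with the available curvature.

\begin{proof}
\emph{Step 1: the potential.} At radius $r$ the Hessian of $\varphi(\norm\cdot)$ has
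eigenvalues $\varphi''(r)$ and $\varphi'(r)/r$. For $r\le Ks$ put $t=r/s$. Then
$\varphi''=\omega(r)$, and
\[
\frac{\varphi'(r)}r=\omega(r)\,\frac{1-e^{-t}}t\in\Big[\frac{\omega(r)}{1+t},\,1\Big].
\]
For $r>Ks$ we have $\varphi''\in\{1,\frac32\}$ almost everywhere and $\varphi'(r)\le r$.
So $\varphi'(r)/r$ is non-decreasing there, and $r-\varphi'(r)$ is non-increasing. This
gives the Hessian bounds and $0\le r-\varphi'(r)\le Ks$. Since $\varphi'(r)=r$ for
$r\ge3Ks$, integration gives $0\le\frac12r^2-\varphi(r)\le3K^2s^2$. Part (i) follows
from~\eqref{eq:P1}.

\emph{Step 2: the maps $U_k$.} Distinct cores of one register are at least $6\eta$ apart.
For different labels this holds because their inner product is at most $\frac18$ and both
radii are at least $s$. In the other cases it follows by comparing radii. Hence the
summands of $U_k$ have supports at distance at least $2\eta$ from each other. None
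contains $0$, since the zero pattern is excluded. This proves (ii).

The squared distance to a closed convex set is convex and $2$-smooth, and its gradient
has norm twice the distance. Differentiating therefore shows that $U_k$ has a Lipschitz
derivative, with
\[
\norm{U_k}\le A_k,\qquad\norm{\mathrm DU_k}\le2A_k/\eta,\qquad
\norm{\mathrm D^2U_k}\le8A_k/\eta^2\quad\text{a.e.}
\]
Where $\norm{u_j}<\theta_k-2\eta$, the map $U_k$ is locally independent of $u_j$. Indeed,
summands with $\pi_j\ne0$ vanish there, and in the others $u_j$ contributes nothing to the
distance.

\emph{Step 3: the stiffness budget.} We claim that for every $r\ge0$,
\begin{equation}
\label{eq:budget}
\sum_{k:\ \theta_k\le r+2\eta}M_kA_k^2\ \le\ \frac{\eta^2\omega(r)}{100K}.
\end{equation}
Over the flag registers, the values $\omega(\theta_k)$ form a geometric sequence of ratio
$e^{1/(3n)}$. Those with $\theta_k\le r+2\eta$ sum to at most
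$(1+3n)\,\omega(r+2\eta)\le4n\,\omega(r)$. By~\eqref{eq:P1} and the value of $\epsilon$,
the flag registers contribute at most
\[
12000\,n^2\epsilon^3\omega(r)\le\frac{\eta^2\omega(r)}{200K}.
\]
If far registers occur in the sum, let $q$ be the smallest index among them. Then
$\bar\theta_q-s\le r$, so $B^{-q}\le\omega(r)$ by~\eqref{eq:P3}. By~\eqref{eq:P2} the far
registers contribute at most $2B^{-q-1/2}D^2\le\eta^2\omega(r)/(500K)$. This
proves~\eqref{eq:budget}.

\emph{Step 4: conclusion.} We have $\norm{\nabla H}\le1$ and $0\preceq\nabla^2H\preceq I$.
So $\nabla_{u_j}P_k$ has norm at most $2M_kA_k^2/\eta$, and it vanishes unless
$\theta_k\le\norm{u_j}+2\eta$. Together with~\eqref{eq:budget} this gives (iii).

The second derivative of $P_k$ in the direction $(\dot u,\dot y)$ is
\[
M_k\,\nabla^2H\big[\dot y_k-\mathrm DU_k\dot u,\ \dot y_k-\mathrm DU_k\dot u\big]
-M_kA_k\inner{\nabla H}{\mathrm D^2U_k[\dot u,\dot u]}.
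\]
Put $\sigma_k=M_kA_k^2\eta^{-2}\sum_{j:\,\theta_k\le\norm{u_j}+2\eta}\norm{\dot u_j}^2$.
The display lies between $-8\sigma_k$ and $16\sigma_k+2M_k\norm{\dot y_k}^2$.
By~\eqref{eq:budget},
\[
\sum_k\sigma_k\le\frac1{100K}\sum_j\omega(\norm{u_j})\norm{\dot u_j}^2 .
\]
Adding the bounds of (i), and using $M_k\le\frac14$, gives (iv).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:register}}

\begin{proof}
\emph{(i)} Each term of~\eqref{eq:g} becomes convex when $\frac16\norm v^2$ is added,
because $\norm v^2-\dist(v,T)^2$ is a supremum of affine functions for any set $T$. So
$G^*=\frac12\norm\cdot^2+g$ is $\frac23$-strongly convex, and $G$ is $\frac32$-smooth.
From $0\le g\le\frac32A^2$ we get
$\frac12\norm y^2-\frac32A^2\le G(y)\le\frac12\norm y^2$. Since $\gamma<\epsilon^2/6$, we
have $g(0)=0$, and hence $G\ge-G^*(0)=0$.

\emph{(ii)} For $z\in\mathcal S$ we have $G^*(v)\ge A\inner vz$ for all $v$. So
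$G(Az)\le0$.

\emph{(iii)} The sets $\mathcal S$ and $\mathcal J$ are disjoint. At $v=tz$ each senior
term is therefore at most $\epsilon t/8-t^2/6<0$, and $g(tz)=\gamma$. For every $v$ we
have $g(v)\ge\gamma-\frac16\norm{v-tz}^2$. This implies
$G^*(v)\ge G^*(tz)+\inner{tz}{v-tz}$, which means $\nabla G(tz)=tz$. For
$\norm{v-tz}\le\frac38\epsilon$ it gives
$g(v)\ge\gamma-\frac3{128}\epsilon^2\ge\frac34\gamma$.

\emph{(iv)} Each senior term is at most
$A\rho\norm v-\frac16\norm v^2\le\frac32A^2\rho^2$. For $z\in\mathcal J$ and
$t\ge\epsilon$ we have $\norm{v-tz}^2\ge t^2(1-\rho^2)\ge\frac34\epsilon^2=6\gamma$. So no
junior term is positive.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}

Drop the indices $i,a$ and put $\psi=\wt\phi^*-\frac12\norm\cdot^2$. The sign of $\psi$
decides which of its two constituents the envelope follows.

\begin{proof}
\emph{(i)} Lemmas~\ref{lem:shared}(iv) and~\ref{lem:register}(i) show that $\wt\phi$ is
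convex and $2$-smooth. Since $P_k\ge0$, Lemma~\ref{lem:shared}(i) gives
$\wt\phi(x)\ge\frac12\norm u^2+\sum_kG_k(y_k)+\frac38\gamma$. Taking conjugates,
\begin{equation}
\label{eq:psi-upper}
\psi(v)\le\sum_kg_k(v_k)-\tfrac38\gamma,
\end{equation}
where $v_k$ is the component of $v$ in register $k$. In particular
$\psi\le\frac32\sum_kA_k^2\le2nD^2$. So $\psi$ is finite and continuous, and both
$\wt\phi$ and $\phi$ are at least $f_0-2nD^2$. The function $\phi^*$ is the maximum of two
$\frac12$-strongly convex functions, so $\phi$ is $2$-smooth.

\emph{(ii)} We always have $\phi\le\min\{f_0,\wt\phi\}$. If $\psi(v)\le0$, then
$\phi(v)\ge\inner vv-\phi^*(v)=f_0(v)$. By continuity, $\psi(v)<0$ thus implies
$\phi=f_0$ near $v$.

Fix $i$ and $v$. Call a label \emph{exceptional} if the hypothesis of
Lemma~\ref{lem:register}(iv) fails for it at $v_k$ in some register $k$. A codeword
assigns at most one label to client $i$. So a linked register makes at most
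$2\rho_k^{-2}$ labels exceptional. Direct register $i$ makes at most $16\le8n$ labels
exceptional, and the other direct registers make none. The total is at most $2S$, and it
is zero for $v=0$. For every other label, \eqref{eq:psi-upper} and Table~\ref{tab:reg}
give
\[
\psi(v)\le\tfrac32\sum_{k\text{ linked}}A_k^2\rho_k^2-\tfrac38\gamma
\le\tfrac1{16}\gamma+\tfrac1{16}\gamma-\tfrac38\gamma<0 .
\]

\emph{(iii)} Let $v=\nabla\wt\phi(x)$. If $\psi(v)\ge0$, then
$\phi(x)\ge\inner vx-\wt\phi^*(v)=\wt\phi(x)$. By continuity it suffices to prove
$\psi(v)>0$. We evaluate~\eqref{eq:fenchel} block by block.

In address $j$, the component of $x-v$ has norm at most $Ks+\eta\le2Ks$, by
Lemma~\ref{lem:shared}(i) and (iii). Since $\Phi_0(u)\le\frac12\norm u^2$, the addresses
contribute at least $-2nK^2s^2$.

In register $k$ put $v_k'=\nabla G_k(y_k)$. A direct register contributes exactly
$g_k(v_k')$, by~\eqref{eq:fenchel} applied to $G_k$. In a linked register,
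\[
\norm{v_k-v_k'}\le M_kA_k,\qquad P_k\le4M_kA_k^2,\qquad
\norm{y_k-v'_k}\le\norm{y_k}\le3A_k .
\]
The last bound holds because $y\mapsto y-\nabla G_k(y)$ is $1$-Lipschitz and vanishes at
$0$. The contribution of a linked register is therefore
\[
\tfrac12\norm{y_k}^2-G_k(y_k)-P_k-\tfrac12\norm{y_k-v_k}^2\ \ge\ g_k(v_k')-8M_kA_k^2 .
\]
By Lemma~\ref{lem:shared}(iii), $8\sum_kM_kA_k^2\le nK^2s^2$. All $g_k(v_k')$ are
non-negative, and one is at least $\frac34\gamma$. Including the constant
in~\eqref{eq:phi}, and using~\eqref{eq:P1},
\[
\psi(v)\ge\tfrac34\gamma-\tfrac12\gamma-3nK^2s^2\ge\tfrac18\gamma>0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:far}}

We cut the weights at a gap and replace $\phi$ by $\wt\phi$ for the clients above it. The
optimality conditions of this auxiliary objective can be read one block at a time. They
locate the addresses, force a far register to be large, and flag every client above the
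gap. The last fact shows that the replacement did not change the minimisers.

\begin{proof}
Write $f_i=\phi_{i,a_i}+\inner{\beta_{i,a_i}}\cdot$,
$\wt f_i=\wt\phi_{i,a_i}+\inner{\beta_{i,a_i}}\cdot$ and $G_{k,i}=G_{k,i,a_i}$.

\emph{Step 1: a gap.} The largest weight is at least $1/n>1/B$. So one of the $n$
intervals $(B^{-q-1},B^{-q}]$, $q\in[n]$, contains no weight. Fix such a $q$ and let
$I=\{i:w_i>B^{-q}\}$. Divide all weights by $\sum_{i\in I}w_i\in[\frac12,1]$, which does
not change the minimisers. From now on
\[
\sum_{i\in I}w_i=1,\qquad w_i>B^{-q}\ \ (i\in I),\qquad w_i\le2B^{-q-1}\ \ (i\notin I).
\]
Define $F=\sum_iw_if_i$ and $\wt F=\sum_{i\in I}w_i\wt f_i+\sum_{i\notin I}w_if_i$.

By Lemma~\ref{lem:envelope}(i), each $f_i$ and each $\wt f_i$ is at least
$\frac12\norm x^2-2\norm x-2nD^2$. Also $\wt F(0)=\gamma/2\le1$. So $\wt F$ has a
minimiser, and every minimiser has norm at most $3\sqrt nD$. Fix any minimiser $x=(u,y)$
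and put $\xi=\sum_{i\notin I}w_i\nabla f_i(x)$. Since $\nabla\phi_{i,a}(0)=0$, we have
$\norm{\nabla f_i(x)}\le2\norm x+2\le7\sqrt nD$. With~\eqref{eq:P2} this gives
\begin{equation}
\label{eq:foc}
\sum_{i\in I}w_i\nabla\wt f_i(x)=-\xi,\qquad
\norm\xi\le14n^{3/2}DB^{-q-1}\le\tfrac1{100}B^{-q-1/2}.
\end{equation}

\emph{Step 2: the addresses.} Put $r_j=r(w_j)$ for $j\in I$, so that
$r_j\ge\bar\theta_q+2s$. We claim that
\begin{equation}
\label{eq:address}
\norm{u_j-r_ja_j}\le\eta\quad(j\in I),\qquad
\norm{u_j}<\bar\theta_q-s\quad(j\notin I).
\end{equation}
Let $\bar u_j=r_ja_j$ for $j\in I$ and $\bar u_j=0$ otherwise. Let $V$ be the gradient of
$\varphi(\norm\cdot)$, and let $R=\max\{\norm{u_j},\norm{\bar u_j}\}$. Suppose
$R\ge\bar\theta_q-s$. Then $\omega(R)\ge B^{-q}$ by~\eqref{eq:P3}, and so
$\norm\xi\le\eta\,\omega(R)/(50K)$ by~\eqref{eq:P2}. In address $j$ the tilts of the
clients in $I$ contribute $-V(\bar u_j)$ to~\eqref{eq:foc}. Lemma~\ref{lem:shared}(iii)
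therefore gives
\[
\norm{V(u_j)-V(\bar u_j)}\le\frac{\eta\,\omega(R)}{25K}.
\]
By Lemma~\ref{lem:shared}(i), $\varphi(\norm\cdot)$ is convex everywhere and
$\frac{\omega(R)}{4K}$-strongly convex within distance $\eta$ of any point of norm $R$. If
$\norm{u_j-\bar u_j}>\eta$, the segment between these two points contains a piece of
length $\eta$ in such a neighbourhood. The left side would then be at least
$\eta\,\omega(R)/(4K)$, a contradiction.

So $R\ge\bar\theta_q-s$ implies $\norm{u_j-\bar u_j}\le\eta$. For $j\in I$ the premise
holds. For $j\notin I$ it would give $\bar\theta_q-s\le\norm{u_j}\le\eta$, contrary to
$\bar\theta_q\ge2s$. This proves~\eqref{eq:address}.

\emph{Step 3: the linked registers.} For a linked register $k$ consider the convex
function
\[
Q_k(y')=P_k(u,y')+\sum_{i\in I}w_iG_{k,i}(y').
\]
By~\eqref{eq:foc}, $\norm{\nabla Q_k(y_k)}\le\norm\xi$. Hence
$\sum_{i\in I}w_i\nabla G_{k,i}(y_k)$ has norm at most $M_kA_k+\norm\xi\le A_k$.
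Convexity and Lemma~\ref{lem:register}(i) give
$\inner{\nabla G_{k,i}(y_k)}{y_k}\ge\frac12\norm{y_k}^2-\frac32A_k^2$. So
$\frac12\norm{y_k}^2-\frac32A_k^2\le A_k\norm{y_k}$, that is,
\begin{equation}
\label{eq:bounded}
\norm{y_k}\le3A_k .
\end{equation}

Now suppose that $u\in T_{k,\pi}$, and let $\tau$ be the total weight of the $i\in I$ with
$\pi_i\ne(a_i,\sen)$. We claim that
\begin{equation}
\label{eq:follow}
\tau\le\frac{M_k}{100}\ \text{ and }\ \norm\xi\le\frac{M_kA_k}{100}
\quad\Longrightarrow\quad\norm{y_k-A_kz_{k,\pi}}\le\frac{A_k}4 .
\end{equation}
Put $t=\norm{y_k-A_kz_{k,\pi}}/A_k$. By Lemmas~\ref{lem:shared}(ii)
and~\ref{lem:register}(i)--(ii), $Q_k(A_kz_{k,\pi})\le\frac12\tau A_k^2$. Since $Q_k$ is
convex and $G_{k,i}\ge0$,
\[
M_kA_k^2\big(\sqrt{1+t^2}-1\big)\le Q_k(y_k)\le\tfrac12\tau A_k^2+\norm\xi A_kt .
\]
Thus $\sqrt{1+t^2}-1\le\frac1{200}+\frac t{100}$. For $t\ge\frac14$ the left side is at
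least $0.12\,t$, and the inequality fails. This proves~\eqref{eq:follow}.

\emph{Step 4: a far register is large.} Let $k$ be far register $q$. Let
$\pi_j=(a_j,\sen)$ for $j\in I$, and $\pi_j=0$ otherwise. By~\eqref{eq:address},
$u\in T_{k,\pi}$. Here $\tau=0$ and $M_kA_k\ge B^{-q-1/2}$. So \eqref{eq:foc}
and~\eqref{eq:follow} give $\norm x\ge\norm{y_k}\ge\frac34D$.

\emph{Step 5: clients $i\in I$ with $w_i\ge\epsilon$ are flagged.} Let $k$ be direct
register $i$. Put $v=\nabla G_{k,i}(y_k)$ and $\bar y=w_ia_i$. Every other client has
$G_{k,j}=\frac12\norm\cdot^2$ in this register. So~\eqref{eq:foc} reads
\[
w_i(v-\bar y)+(1-w_i)(y_k-\bar y)=-\xi_k .
\]
By Lemma~\ref{lem:register}(iii), $\nabla G_{k,i}(\bar y)=\bar y$. Monotonicity of the
gradient then gives $\inner{v-\bar y}{y_k-\bar y}\ge0$. Pairing the display with
$v-\bar y$ yields $\norm{v-\bar y}\le\norm\xi/w_i\le\epsilon/100$, since
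$B^{-1/2}\le\epsilon^2$. By Lemma~\ref{lem:register}(iii), $(i,a_i)$ is flagged at $x$.

\emph{Step 6: clients $i\in I$ with $w_i<\epsilon$ are flagged.} By~\eqref{eq:P3},
$\bar\theta_q+2s\le r_i\le(K-2)s$. The interval $[r_i-s+3\eta,\ r_i-3\eta]$ contains at
least $3n-1$ multiples of $6\eta$. Each of them is the threshold $\theta$ of a flag
register, and $\theta\ge\bar\theta_q+s$. Discard $\theta$ if $|r_j-\theta|<3\eta$ or
$|r_j-\theta-s|<3\eta$ for some $j\in I\setminus\{i\}$. Each $j$ discards at most two
values, so some $\theta$ remains. Let $k$ be its register.

For $j\in I$ the point $r_ja_j$ now lies in a core of register $k$. Let $\pi_j$ be the
corresponding entry, which is $0$, $(a_j,\jun)$ or $(a_j,\sen)$. Let $\pi_j=0$ for
$j\notin I$. Then $\pi_i=(a_i,\jun)$, and $u\in T_{k,\pi}$ by~\eqref{eq:address}. A client
$j\in I$ that is not senior has $r_j\le\theta+s\le Ks$, and so
\[
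w_j\le\varphi'(\theta+s)/\lambda\le10e\,\epsilon\,\omega(\theta).
\]
Hence $\tau\le30n\epsilon\,\omega(\theta)=M_k/100$. Also
$M_kA_k\ge\epsilon^2\omega(\theta)\ge B^{-q-1/2}$, by~\eqref{eq:P2} and~\eqref{eq:P3}.
So~\eqref{eq:follow} gives $\norm{y_k-\epsilon z_{k,\pi}}\le\epsilon/4$.

The map $\nabla G_{k,i}$ is $\frac32$-Lipschitz and fixes $\epsilon z_{k,\pi}$. Thus
$\norm{\nabla G_{k,i}(y_k)-\epsilon z_{k,\pi}}\le\frac38\epsilon$. By
Lemma~\ref{lem:register}(iii), $(i,a_i)$ is flagged at $x$.

\emph{Step 7: return to $F$.} Steps 5 and 6, the bound~\eqref{eq:bounded} and
Lemma~\ref{lem:envelope}(iii) show that $F=\wt F$ in a neighbourhood of every minimiser of
$\wt F$. Each such point is a local minimiser of the convex function $F$, hence a global
one. So $\argmin\wt F$ is a non-empty, closed and relatively open subset of $\argmin F$.
The latter set is convex, hence connected, and the two sets coincide. Step~4 applies to
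each of their points.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to centre the clients, smooth them, count dimensions and rescale.

\begin{proof}
\emph{Step 1: exact centring.} Take $\mu=1$ and $\nu=\delta/n$. Put
$\bar h_i=\frac1m\sum_{a\in\Lab}(\phi_{i,a}-f_0)$. By Lemma~\ref{lem:envelope}, at almost
every point each summand has a Hessian of norm at most one, and at most $2S$ of these
Hessians are non-zero. Hence $\norm{\nabla^2\bar h_i}_{\mathrm{op}}\le2S/m\le\nu$ almost
everywhere. Also $\bar h_i=0$ near the origin.

Independently for each $i$, draw $a_i$ uniformly from $\Lab$ and, by an independent coin,
set
\[
f_i=\inner{\beta_{i,a_i}}\cdot+\begin{cases}
\phi_{i,a_i}&\text{with probability }1-\nu,\\
f_0-\frac{1-\nu}\nu\,\bar h_i&\text{with probability }\nu.
\end{cases}
\]
Since $\Lab$ has mean zero, $\E f_i=f_0$. In both cases $f_i$ is convex and $2$-smooth,
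and it equals $f_0+\inner{\beta_{i,a_i}}\cdot$ near the origin. The tilts occupy disjoint
blocks and have squared norm $\zeta_0^2=1+\lambda^2\le2$. With probability at least
$1-\delta$ all clients fall in the first case. Proposition~\ref{prop:far} then applies to
all $w$.

\emph{Step 2: smoothing.} Fix the labels, with all clients in the first case. The function
$F_w(x)-\min F_w$ is a supremum of continuous functions of $(w,x)$, so it is lower
semicontinuous. It is positive on the compact set $\simplex\times\{\norm x\le D/2\}$.
There are finitely many label vectors, so one number $c>0$ bounds it below on this set for
all of them.

Convolve every possible $f_i$ with one smooth symmetric probability density supported in
the ball of radius $\varepsilon$. This preserves convexity, $2$-smoothness and
$\E\nabla f_i=\nabla f_0$. It raises each function by an amount in $[0,\varepsilon^2]$.
For small $\varepsilon$ it leaves $\nabla f_i(0)$ unchanged, and $\varepsilon^2<c$. The
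smoothed crowd satisfies Assumption~\ref{as:crowd} with $\ell=1$. On the event of Step~1,
every $F_w$ is coercive and has no minimiser of norm at most $D/2$. Every minimiser
therefore has $f_0(x)>D^2/8=2\Lambda\ge\Lambda\zeta_0^2$.

\emph{Step 3: dimension.} By Table~\ref{tab:reg},
$S\le Cn^2D^2/\epsilon^2\le C\Lambda n^{12}K^6$. Also $K\le Cn\ln(n\Lambda)$ and
$\ln m\le C\ln(n\Lambda/\delta)$. There are fewer than $(2m+1)^n$ patterns. By
Lemma~\ref{lem:code}, the total dimension is at most
\[
Cn\ln m+CSn\ln(2m+1)\ \le\ C\Lambda n^{19}\ln^7(n\Lambda/\delta).
\]
In any remaining coordinates, give every client the risk $\frac12\norm\cdot^2$.

\emph{Step 4: scaling.} Put $t=\zeta/(\mu\zeta_0)$ and replace each function $f$ by
$\mu t^2f(\cdot/t)$. The truth becomes $\frac\mu2\norm\cdot^2$, the Hessians are multiplied
by $\mu$, and the tilts have norm $\zeta$. The excess risk of every minimiser exceeds
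$\mu t^2\Lambda\zeta_0^2=\Lambda\zeta^2/\mu$. Finally $\Psi_0=\zeta^2/n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pareto}}

\begin{proof}
This is the usual scalarisation argument. Suppose that no $x'$ improves on $x$ for all
clients. The set
\[
\{t\in\R^n:\text{ for some }x',\ t_i>f_i(x')-f_i(x)\text{ for all }i\}
\]
is open, convex and closed under increasing coordinates, and it does not contain $0$.
Separating it from $0$ gives $w\in\simplex$ with $F_w(x')\ge F_w(x)$ for all $x'$. By
Theorem~\ref{thm:main}(ii), $f_0(x)-f_0^\star>\Lambda\zeta^2/\mu$. This proves the first
claim, and the second follows by comparing $x$ with $x'$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iid}}

\begin{proof}
Take the crowd of Theorem~\ref{thm:main} with $n'=\lceil n^2/\delta\rceil$ clients. Let
each of $n$ new clients independently choose a uniform index in $[n']$ and draw its risk
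from the law of that index. The new clients are independent, identically distributed and
centred. Their indices are distinct with probability at least $1-\delta$. Given distinct
indices, they have the law of a subfamily of the original crowd. Their weighted objectives
are among those covered by the theorem, with weight zero on the other indices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

Removing one distortion centres its gradient at the minimiser. Removing two bounds the
correlation between two such gradients.

\begin{proof}
\emph{Step 1: stability.} For $I\subseteq[n]$ let $x_I$ minimise the
$(\mu-\ell)$-strongly convex function $f_0+\sum_{i\in I}w_ih_i$. Then
$\norm{x_I-x_0^\star}\le\sum_iw_i\norm{\beta_i}/(\mu-\ell)$, so
$\Gamma=\max_I\norm{\nabla f_0(x_I)}_{L^2}$ is finite. Strong convexity of $f_0$ gives
$\norm{x_I-x_0^\star}_{L^2}\le\Gamma/\mu$. Hence, for all $i$ and $I$,
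\[
\norm{\nabla h_i(x_I)}_{L^2}\le\bar\zeta_i:=\zeta_i+\ell\Gamma/\mu .
\]
For $i\in I$, the gradient of the objective of $I$ at $x_{I\setminus i}$ is
$w_i\nabla h_i(x_{I\setminus i})$. Therefore
\begin{equation}
\label{eq:stab}
\norm{x_I-x_{I\setminus i}}_{L^2}\le\frac{w_i\bar\zeta_i}{\mu-\ell}.
\end{equation}
Put $\bar V=\sum_iw_i^2\bar\zeta_i^2$. By Cauchy--Schwarz,
$\frac\ell{\mu-\ell}\sum_iw_i^2\bar\zeta_i\le\alpha\sqrt{\bar V}$.

\emph{Step 2: cross terms.} Fix $I$. For distinct $i,j\in I$ put
$X_i=\nabla h_i(x_{I\setminus i})$ and $X_{ij}=\nabla h_i(x_{I\setminus\{i,j\}})$. Given
all distortions except $h_j$, the vector $X_{ij}$ is fixed, while $X_j$ and $X_{ji}$ have
mean zero. The same holds with $i$ and $j$ exchanged. So, by~\eqref{eq:stab},
\[
\E\inner{X_i}{X_j}=\E\inner{X_i-X_{ij}}{X_j-X_{ji}}
\le\Big(\frac\ell{\mu-\ell}\Big)^2w_iw_j\bar\zeta_i\bar\zeta_j .
\]
Summing gives $\norm{\sum_{i\in I}w_iX_i}_{L^2}^2\le(1+\alpha^2)\bar V$.

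\emph{Step 3: closing the bound.} Optimality says
$\nabla f_0(x_I)=-\sum_{i\in I}w_i\nabla h_i(x_I)$. By~\eqref{eq:stab}, this vector is
within $\alpha\sqrt{\bar V}$ of $-\sum_{i\in I}w_iX_i$ in $L^2$. Maximising over $I$,
\[
\Gamma\le\big(\sqrt{1+\alpha^2}+\alpha\big)\sqrt{\bar V}\le\frac{\sqrt{\bar V}}{1-\alpha}.
\]
The triangle inequality gives
$\sqrt{\bar V}\le(\sum_iw_i^2\zeta_i^2)^{1/2}+\alpha\Gamma$. Hence
$(1-2\alpha)\Gamma\le(\sum_iw_i^2\zeta_i^2)^{1/2}$. The claim follows from
$x_w^\star=x_{[n]}$ and $f_0(x)-f_0^\star\le\norm{\nabla f_0(x)}^2/(2\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:onepass}}

\begin{proof}
An update with group $I$ gives
$x^+-x_0^\star=-\frac1{\mu|I|}\sum_{i\in I}\nabla h_i(x)$. Given $x$, the summands are
independent and centred. So $t=\mu\norm{x-x_0^\star}_{L^2}/\zeta$ obeys
$t^+\le(1+t)/\sqrt{|I|}$. Starting from $t\le2^J$, the $J$ groups of four give $t\le2$.
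The next group gives $t\le3/\sqrt b$, and the last gives
$t\le(1+3/\sqrt b)/\sqrt{n-4J-b}$. The expected excess risk equals $t^2\zeta^2/(2\mu)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}

\begin{proof}
The clients are convex because $\ell\le\mu$. Take $J$ disjoint groups of $b$ clients, with
average risks $\bar f_1,\dots,\bar f_J$. For $0\le j\le J$ let $x_j$ minimise
\[
\Theta_j=\sum_{l\le j}2^{-l}\bar f_l+2^{-j}f_0 .
\]
This function is $2^{-j}\mu$-strongly convex, and
$\Theta_j-\Theta_{j-1}=2^{-j}(\bar f_j-f_0)$. So
\[
\norm{x_j-x_{j-1}}\le\norm{\nabla(\bar f_j-f_0)(x_{j-1})}/\mu .
\]
The point $x_{j-1}$ is independent of group $j$. Hence
$t_j=\mu\norm{x_j-x_0^\star}_{L^2}/\zeta$ satisfies $t_0=0$ and
$t_j\le t_{j-1}+(1+t_{j-1})/\sqrt b$. Since $b\ge J^2$,
\[
t_J\le(1+b^{-1/2})^J-1\le2J/\sqrt b .
\]
Take $x=x_J$, and let $w$ be the weights for which
$F_w=(1-2^{-J})^{-1}\sum_{l\le J}2^{-l}\bar f_l$. Then $\nabla\Theta_J(x)=0$ gives
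$\nabla F_w(x)=-\nabla f_0(x)/(2^J-1)$. The second bound follows from the $L$-smoothness
of $f_0$.
\end{proof}

\end{document}
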